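# Factorial Lower Bounds for Diverse Kemeny Rank Aggregation, under ETH and for Pure Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** One can list $r$ distinct Kemeny rankings of $m$ candidates in time $\mathcal O^*(2^m r^{\mathcal O(1)})$. We study the cost of asking that these rankings have maximum total Kendall-Tau distance. For every fixed $r\ge2$, we reduce 3-SAT with $N$ clauses to this problem on $\mathcal O(N/(r\log N))$ candidates. Under the Exponential Time Hypothesis (ETH), the problem therefore needs time $(m!)^{\Omega(r)}$, so exhaustive search is optimal up to a constant factor in the exponent. Tight bounds under ETH for unanimity width, maximum range and consensus distance follow. We prove the bound $(m!)^{\Omega(r)}$ unconditionally for $(\max,+)$ circuits, the standard model of pure dynamic programming. The hard profiles have $\mathcal O(m^2)$ complete votes and contain pairwise ties. We also give a $(1-\varepsilon)$-approximation running in time $\mathcal O^*((1/\varepsilon)^{\mathcal O(rm)})$.

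## 1 Introduction

The Kemeny method combines a list of votes into a ranking that disagrees with them on as few pairs as possible. Many rankings can be optimal, and a user with preferences outside the model may want to see several. Two versions of this task have been studied.

- *Distinct rankings.* De, Mittal, Dey and Misra [11] ask for any $r$ different Kemeny rankings. They show that this costs little more than finding one. For $m$ candidates their running time is $\mathcal O^*(2^m r^{\mathcal O(1)})$.
- *Diverse rankings.* Arrighi et al. [2] ask for $r$ Kemeny rankings with a large sum of pairwise distances. For fixed $r$ their running time is $\mathcal O^*((w!)^{\mathcal O(r)})$, where $w<m$ is the unanimity width. In terms of $m$, this is no better than trying all $(m!)^r$ tuples.

De et al. point out this contrast and ask for lower bounds matching the known algorithms for the diverse version.

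The number of candidates is the most demanding parameter for such a bound. A reduction for a width parameter may introduce new candidates for every constraint it checks. A bound of $(m!)^{\Omega(r)}$ leaves no such room: on average, every candidate must carry $\Omega(\log m)$ useful bits in every one of the $r$ rankings. We give a reduction of this efficiency.

### 1.1 Our Contributions

Throughout, $r\ge2$ is fixed and the number of votes is part of the input.

**A reduction with few candidates.** We reduce 3-SAT with $N$ clauses to the diverse problem on at most $CN/(r\log N)$ candidates, where $C$ does not depend on $r$ [Theorem 1].

**Lower bounds.** Under ETH, there is an absolute constant $c>0$ such that no algorithm runs in time $\mathcal O^*((m!)^{cr})$ [Corollary 1]. This gives tight bounds under ETH for four parameters studied in [11] [Corollary 2]. A weaker assumption already separates the two versions: a $2^{\mathcal O(m)}$ algorithm for two diverse rankings would solve 3-SAT in time $2^{\mathcal O(N/\log N)}$.

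For $(\max,+)$ circuits no hypothesis is needed. They optimize over one ranking with $\mathcal O(m^22^m)$ gates, but need $(m!)^{\Omega(r)}$ gates for $r$ diverse rankings [Theorem 2].

**Approximation.** We find Kemeny rankings whose diversity is at least $1-\varepsilon$ times the maximum in time $\mathcal O^*((1/\varepsilon)^{\mathcal O(rm)})$ [Theorem 3]. Thus the factorial arises only when high precision is required.

### 1.2 Related Work

Computing a Kemeny ranking is NP-hard even for three votes [17, 20]. Betzler et al. [5] studied its parameterized complexity and gave an $\mathcal O^*(2^m)$ algorithm. Brightwell and Massow [7] proved that finding two linear extensions of a partial order at maximum distance is NP-hard. This is a special case of our problem. Baste et al. [3] showed that, for many problems on vertex sets, $r$ diverse solutions cost roughly the $r$-th power of a dynamic program for one solution. Theorem 2 shows that this principle fails for rankings.

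Lower bounds of the form $2^{\Omega(k\log k)}$ under ETH were developed by Lokshtanov, Marx and Saurabh [16]. With $k$ the size of the ground set, they are known for Channel Assignment [21], Subgraph Isomorphism [9] and permutation constraints of arity four [15]. The last result is the closest to ours. There the reduction chooses the constraints on quadruples freely. Here the input controls only pairwise costs, and the interaction between rankings is fixed in advance.

We borrow three ideas. Packing logarithmically many variables into one choice follows [9]. Routing a formula through a fixed network follows [18, 8], and our network is a variant of the Beneš network [4]. The votes come from McGarvey's construction [19].

## 2 Preliminaries

A *profile* $\Pi$ is a list of votes, each a complete ranking of the same $m$ candidates. The Kendall-Tau distance $d_{\rm KT}(\pi,\sigma)$ counts the pairs that $\pi$ and $\sigma$ order differently. A *Kemeny ranking* minimizes the sum of its distances to the votes. We write
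$$\operatorname{Div}(\pi_1,\dots,\pi_r)=\sum_{i<j}d_{\rm KT}(\pi_i,\pi_j),$$
and let $\operatorname{div}_r(\Pi)$ be its maximum over tuples of Kemeny rankings of $\Pi$.

**Definition 1** ($r$-Diverse Kemeny). Given a profile $\Pi$ and an integer $D$, decide whether $\operatorname{div}_r(\Pi)\ge D$.

We allow repeated rankings. In our hard instances every maximizing tuple has distinct members, so the ETH bounds also hold when repetition is forbidden.

Let $s_i(u,v)$ be $1$ if $u$ precedes $v$ in $\pi_i$, and $-1$ otherwise. Counting disagreements pair by pair gives
$$\operatorname{Div}(\pi_1,\dots,\pi_r)=\frac14\sum_{\{u,v\}}\Big(r^2-\Big(\sum_i s_i(u,v)\Big)^2\Big).\tag{1}$$

Consider the graph joining two candidates when the votes are not unanimous on them. Its pathwidth is the *unanimity width*, and its number of edges is the *consensus distance*. The *maximum range* is the largest span of the positions of one candidate across the votes.

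The notation $\mathcal O^*$ hides factors polynomial in the input size, and logarithms are binary. By the sparsification lemma, ETH implies that for some $\gamma>0$, 3-SAT with $N$ clauses has no $\mathcal O^*(2^{\gamma N})$ algorithm [13].

We describe profiles by constraints on rankings. A *precedence constraint* says that $u$ precedes $u'$, and we then call $(u,u')$ an *interval*. A *disjointness constraint* concerns two intervals, or an interval and a single candidate, with no candidate in common. It says that one lies entirely before the other, in either order.

**Lemma 1.** Given a satisfiable list of $k$ such constraints, one can construct in polynomial time a profile of at most $8k$ votes whose Kemeny rankings are exactly the satisfying rankings.

*Proof.* Represent a precedence constraint by the arc $u\to u'$. Represent disjointness by the cycle $u\to u'\to v\to v'\to u$, or by $u\to u'\to v\to u$ for a single candidate $v$.

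Every ranking has a backward arc on each cycle. Given the precedence constraints, it has exactly one if and only if the disjointness constraint holds. Since the list is satisfiable, the satisfying rankings are exactly those with the fewest backward arcs, counted with multiplicity.

For each arc $u\to v$, add the votes $u,v,R$ and $\overleftarrow R,u,v$, where $R$ lists the other candidates. Their total distance to a ranking is $\binom m2-1$ if the arc is forward and $\binom m2+1$ otherwise. ∎

## 3 A Reduction to Diverse Kemeny Rank Aggregation

**Theorem 1.** There is an absolute constant $C$ with the following property. Fix $r\ge2$ and let $N$ be sufficiently large. From a 3-CNF formula $\varphi$ with $N$ clauses, one can construct in polynomial time two profiles $\Pi_\varphi$ and $\Pi_0$, each with $m\le CN/(r\log N)$ candidates and $\mathcal O(m^2)$ votes, such that
$$\varphi\text{ is satisfiable}\iff\operatorname{div}_r(\Pi_\varphi)=\operatorname{div}_r(\Pi_0).$$

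The Kemeny rankings will come in $r$ kinds, called *modes*, and a most diverse tuple will use each mode once. Truth values are stored in permutations, each of which appears in two modes. Kemeny optimality makes different permutations agree on shared truth values within a mode. Diversity forces the two copies of a permutation to be equal. Finally, each set of candidates stores $\lfloor r/2\rfloor$ permutations at once.

By a standard linear-size transformation, we may assume that every variable occurs between one and three times. After increasing $N$ by a constant factor, there are at most $N$ variables and at most $N$ clauses, all nonempty.

Put $q=\lfloor r/2\rfloor$. For an odd prime $Q$, let
$$t=Q^2,\qquad T=t^2,\qquad s=T^2,\qquad b=\lfloor(\log Q)/12\rfloor .$$
Choose the least $Q$ with $b(qs)^5\ge2N$, and a prime $A$ with $qs\le A\le2qs$. When $N$ is large in terms of $r$, Bertrand's postulate gives
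$$b(qs)^5=\mathcal O(N),\qquad b=\Theta(\log N),\tag{2}$$
with absolute constants. We may assume that $Q$ exceeds any fixed function of $r$. Let $W=\mathbb Z_A^3$, with standard basis $e_1,e_2,e_3$.

### 3.1 Routing the Formula

There are $q$ *even modes* $E_j$ and $q$ *odd modes* $O_j$, for $j\in\mathbb Z_q$. If $r$ is odd, there is also one *idle mode*.

For $0\le h\le16$, $j\in\mathbb Z_q$ and $v\in W$, create a *cell* $(h,j,v)$ in *layer* $h$. It belongs to $E_j$ if $h$ is even and to $O_j$ if $h$ is odd. The idle mode has cells $(*,v)$ for $v\in W$. Every cell has one *phase* for each integer *time* in $[-s,2s)$.

Stage $h\in\{1,\dots,16\}$ connects layers $h-1$ and $h$. The stages have the following *axes*, in order:
$$1;\quad 0,0,1,1,2,2,3,3,2,2,1,1,0,0;\quad 1.$$
Each stage has at most $A$ *bundles* $\beta=(h,\kappa,g,\delta)$:

- for axis $a\ge1$, they are $(h,0,ie_a,0)$ with $i\in\mathbb Z_A$;
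- for axis $0$, they are $(h,\kappa,\delta e_1,\delta)$ with $\kappa\in\mathbb Z_q$ and integer $|\delta|\le(s-1)/2$.

For every $j$ and $v$, the bundle has a *cable* from the source cell $(h-1,j,v)$ to the target cell $(h,j+\kappa,v+g)$. The two cells determine $h,\kappa,g$, and hence $\delta$ because $s\le A$. So no two cables join the same cells.

A cable has *slots* $0,\dots,s-1$. Slot $i$ joins the phase at time $i$ in the source cell to the phase at time $i+2\delta$ in the target cell. Even slots are called *links*. An occurrence of a variable in a clause is called a *token*.

**Lemma 2.** In polynomial time, one can give each token a path of 16 links, one per stage and with consecutive links meeting in a phase, such that:

1. tokens of the same variable have the same first link;
2. tokens of the same clause have the same last link;
3. each link carries at most $12b$ tokens.

*Proof.* For $0\le\theta\le(s-1)/2$, give the phase at time $2\theta$ in cell $(h,j,v)$ the address
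$$\big((j,\theta),\ v_1-\theta,\ v_2,\ v_3\big)\in V=V_0\times V_1\times V_2\times V_3 .$$
Here $|V_0|=q(s+1)/2\ge A/4$, and the other factors have size $A$. A stage of axis $a$ has a link between any two addresses that agree outside coordinate $a$.

Stage 1 has $|V|A\ge N/b$ links. Distribute the variables among them, at most $b$ per link. Do the same with the clauses in stage 16. It remains to route the tokens from layer 1 to layer 15. Each address sends and receives at most $\lambda=3bA$ tokens. By König's edge-colouring theorem, these demands split into $\lambda$ matchings. Extend each matching to a permutation of $V$.

Every permutation of $V$ is a composition of seven permutations that change only coordinates $0,1,2,3,2,1,0$, respectively. To see this, write $V=V_0\times U$ and join the $U$-part of each point to the $U$-part of its image. This gives a $|V_0|$-regular bipartite multigraph, whose edges we colour properly with $V_0$. First change coordinate $0$ of each point to its colour. Then permute $U$ within each colour, recursively. Finally correct coordinate $0$.

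Each of the seven steps has two stages available. In a step of axis $a$, route the $k$-th permutation through the addresses whose coordinate $a$ has index $k\bmod|V_a|$. A link then carries at most $\lceil\lambda/|V_a|\rceil\le12b$ tokens. ∎

A *message* for a link assigns a truth value to each of its tokens. In stage 1 we require tokens of the same variable to agree. In stage 16 we require the clauses on the link to be satisfied. Each link has at least one and at most $2^{12b}\le Q$ possible messages. Satisfying assignments of $\varphi$ correspond exactly to choices of messages that agree along every token's path.

We next store messages in permutations. Divide the slots of a cable into *segments* $\{Ti,\dots,Ti+T-1\}$. Divide each segment into $t$ *groups* of size $t$:

- in even stages, a group consists of consecutive slots;
- in odd stages, a group is a residue class modulo $t$ within the segment.

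A translate of a group of one kind meets a translate of a group of the other kind in at most one point.

An *arrangement* of a cable places the *labels* $0,\dots,s-1$ bijectively in its slots, with label $\ell$ in the group containing slot $\ell$.

**Lemma 3.** In polynomial time, one can give each link a map from the labels of its group to its messages, such that every choice of messages for the links of a cable is produced by some arrangement.

*Proof.* Consider one group and identify its labels with $\mathbb Z_Q^2$. Since $t$ is odd, the group contains at most $(t+1)/2\le Q(Q+1)/2$ links. Give each link a slope $a\in\mathbb Z_Q$, using each slope at most $(Q+1)/2$ times. The link maps $(x,y)$ to $y+ax$ and then applies a fixed surjection from $\mathbb Z_Q$ to its messages.

Given the desired messages, choose for each link a line of labels that produces its message. A set of links with $k$ distinct slopes has at most $k(Q+1)/2$ members. Their lines cover at least $kQ-\binom k2\ge k(Q+1)/2$ points. Hall's theorem gives distinct labels for the links. Put the remaining labels in the odd slots. ∎

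### 3.2 Sharing Candidates Between Cables

We collect cables into *blocks*, and the cables of a block will use the same candidates. Choose a vector $u_\beta\in W$ for every bundle $\beta$. If $\beta$ is in stage $h$, the block $(\beta,v)$ consists of the $q$ cables of $\beta$ with source cells
$$(h-1,\ j,\ v+ju_\beta),\qquad j=0,\dots,q-1.$$
If $r$ is odd, the block also receives the idle cell $(*,v+qu_\beta)$.

Counting both ends of its cables, a block has exactly one cell in each mode. There are between $A^4$ and $16A^4$ blocks. Different blocks of one bundle share no cell, so a cell belongs to at most $16A$ blocks.

Given an order of the cells of mode $X$, let $s_X(B,B')$ be $1$, $0$ or $-1$ according as the cell of block $B$ precedes, equals or follows that of $B'$.

**Lemma 4.** In polynomial time, one can choose the vectors $u_\beta$ and the orders of the cells such that:

1. two different blocks share at most one cell;
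2. for modes $X\ne Y$, the average $\rho_{XY}$ of $s_X(B,B')s_Y(B,B')$ over ordered pairs of blocks satisfies $|\rho_{XY}|\le\eta:=1/(2r^2)$.

*Proof.* The $W$-coordinate of the cell of $(\beta,v)$ in mode $X$ is $v+c_X(\beta)$, where
$$c_X(\beta)=j_X(\beta)u_\beta+g_X(\beta).$$
Here $j_X(\beta)$ is the index of the cable with an end in $X$, or $q$ for the idle mode. The vector $g_X(\beta)$ is $g$ at a target and $0$ otherwise.

If blocks of bundles $\beta\ne\beta'$ share cells in modes $X\ne Y$, then
$$c_X(\beta)-c_Y(\beta)=c_X(\beta')-c_Y(\beta').$$
In this situation the coefficients of $u_\beta$ and $u_{\beta'}$ cannot both vanish, since two cables would then join the same cells. So it suffices to avoid at most $(16A)^2r^2<|W|$ nontrivial equations. Choose the vectors one at a time. Each equation excludes one value of the last vector that has a nonzero coefficient in it. This proves part 1.

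For part 2, let $K=24r^6$. Divide the cells of each mode into $K$ classes by $v_1\bmod K$, reading $v_1$ in $\{0,\dots,A-1\}$. A random block falls in a given class with probability at most $2/K$. Fix an order within each class, and order the classes uniformly at random, independently for each mode.

Expand $\mathbb E\rho_{XY}^2$ as an average over four independent blocks. A term vanishes if these blocks lie in four different classes of $X$. Hence $\mathbb E\rho_{XY}^2\le12/K$, and the sum over unordered pairs of modes is at most $\eta^2$. We find a suitable outcome by trying all $(K!)^r$ possibilities, a constant number. ∎

### 3.3 The Profiles

**Candidates.** A chain of *separators* divides a ranking into *gaps*, one between each two consecutive separators. The gaps form $r$ consecutive *regions*, one per mode.

A region begins with a start gap and finishes with an end gap. In between come the cells of the mode, in the order of Lemma 4. Within a cell, phases appear in decreasing time in odd modes and in increasing time in all other modes. Each phase consists of an *opening gap* followed by a *closing gap*.

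There are two further candidates $f,f'$. Finally, each block has $s$ *items* $x=(x_1,x_2)\in\{0,\dots,T-1\}^2$. An item consists of four candidates, forming two intervals $x^+$ and $x^-$. The second interval serves only to cancel the effect of the idle mode.

On the $j$-th cable of its block, item $x$ has the label
$$\ell_j(x)=T\big((x_2+jx_1)\bmod T\big)+x_1 .$$
Each $\ell_j$ is a bijection. Nonzero differences of cable indices are smaller than $Q$ in absolute value, and so are invertible modulo $T$. Consequently,

> **(S)** two different items of a block have labels in the same segment on at most one cable.

We now define the *allowed phases* of an interval. At either end of cable $j$, both intervals of $x$ are allowed the phases of the slots in the group of $\ell_j(x)$. In the idle cell of the block, $x^+$ is allowed only time $\ell_0(x)$, and $x^-$ only time $2s-1-\ell_0(x)$.

**Constraints.**

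- **(C1)** The separators appear in order, and all other candidates lie between the first and the last. Each interval has its endpoints in order. The left and right endpoints of $x^+$ precede the respective endpoints of $x^-$.
- **(C2)** The pair $(f,f')$ is an interval containing all item candidates and no separator between two regions. The candidate $f$ lies in a start gap, and $f'$ in an end gap.
- **(C3)** The left endpoint of each item interval lies in the opening gap of an allowed phase. Its right endpoint lies in the closing gap of an allowed phase.
- **(C4)** Intervals of different items of one block are disjoint.
- **(C5)** Suppose two consecutive links of a token's path meet in phase $P$. Let $x,y$ be items of their respective blocks that are allowed in $P$. If their labels produce different values for that token on the two links, then $x^+$ and $y^+$ are disjoint.

Excluding a candidate from a gap is a disjointness constraint. So we have $\mathcal O(m^2)$ constraints of the kinds in Lemma 1. Let $\Pi_0$ be the profile for (C1)–(C4), and $\Pi_\varphi$ the profile for (C1)–(C5). The next lemma shows in particular that both lists are satisfiable.

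**Lemma 5.** The rankings satisfying (C1)–(C4) are exactly those obtained as follows:

- choose a mode $X$, whose region receives all candidates other than separators;
- choose an arrangement at each cable end in $X$, and put each item in the phase where its label is placed (in the idle mode, use the prescribed phases);
- order each gap arbitrarily, with an endpoint of $x^+$ before the corresponding endpoint of $x^-$.

Such a ranking satisfies (C5) if and only if links meeting in a phase of $X$ give their common tokens equal values. Every mode has a ranking satisfying (C1)–(C5).

*Proof.* By (C2), all item candidates lie in one region. In the idle mode, (C3) determines their gaps. In another mode, a block has $s$ items and $s$ allowed phases. By (C3), an interval with an endpoint in a phase contains the separator between the two gaps of that phase. By (C4), different items of the block use different phases. Thus each item uses exactly one phase, and we obtain an arrangement. Conversely, every ranking described satisfies (C1)–(C4).

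Consider $x,y$ and $P$ as in (C5). By Lemma 4, their blocks share only the cell of $P$. Their cables belong to consecutive stages and so have groups of different kinds. Hence $P$ is the only phase allowed for both items. The constraint therefore says exactly that they do not both occupy $P$, which proves the second claim.

For the last claim, note that a link has at most one end in $X$. At phases in layers up to 8, give every token the value false. In later layers, give every token the value that makes its literal true. These are valid messages, and they agree within each phase. Lemma 3 supplies the arrangements. ∎

Let $M$ be the number of item candidates, so that $4sA^4\le M\le64sA^4$. There are $\mathcal O(qsA^3)=o(M)$ other candidates. By (2),
$$m=\mathcal O(sA^4)=\mathcal O\big((qs)^5/q\big)=\mathcal O\big(N/(r\log N)\big),\tag{3}$$
with an absolute constant.

### 3.4 The Most Diverse Tuples

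**Lemma 6.** For either profile, every most diverse tuple of Kemeny rankings uses each mode exactly once.

*Proof.* Only $o(M^2)$ pairs involve a candidate outside the items, or two candidates whose blocks are equal or share a cell. The mode determines the order of every other pair.

Two rankings of the same mode therefore have distance $o(M^2)$. Rankings of modes $X\ne Y$ have distance $(1-\rho_{XY}+o(1))M^2/4$.

Put $R=\binom r2$. A tuple using all modes exists by Lemma 5, and its diversity is at least $(R(1-\eta)-o(1))M^2/4$. A tuple repeating a mode has diversity at most $((R-1)(1+\eta)+o(1))M^2/4$. The first quantity is larger, since $(2R-1)\eta<1/2$. ∎

The *pattern* of a ranking is obtained by replacing every item candidate with the name of its block. Within a mode, the multiset of names in each gap does not depend on the arrangements. By Lemma 5, every pattern of a mode can therefore be combined with every choice of arrangements in that mode.

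**Lemma 7.** For a tuple satisfying (C1)–(C4) with one ranking in each mode,
$$\operatorname{Div}=\Phi-16\sum_{\text{cables }e}\Delta_e .$$
Here $\Phi$ depends only on the $r$ patterns, and $\Delta_e$ counts the pairs of labels that the two arrangements of $e$ place in different slot orders.

*Proof.* We use (1). Partition the candidates into classes: one for each block, and a singleton for every other candidate.

First consider two different classes. In all modes but at most one, one class entirely precedes the other, in a direction determined by the mode. For two blocks this is Lemma 4. A separator can lie among the candidates of a block only in the mode of its own region, and the places of $f,f'$ are determined by the mode.

So for $u,v$ in these two classes, the sum of signs is $c+s_X(u,v)$. The constant $c$ and the mode $X$ depend only on the classes, and $s_X$ is the sign in the ranking of mode $X$. The square is $c^2+1+2c\,s_X(u,v)$. Its sum over the two classes depends only on the pattern of that ranking.

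Next, the order of the four candidates of one item is determined by the mode. These pairs contribute a constant.

Finally, consider items $x\ne y$ of one block and the 16 pairs formed by a candidate of each. In any even or odd mode these pairs have a common sign. Let $a$ be the sum of these $2q$ signs. In the idle mode the intervals appear as $x^+,y^+,y^-,x^-$, or with $x$ and $y$ exchanged. Its 16 signs therefore sum to zero. By (1), the contribution of these pairs is a constant minus $4a^2$.

Each cable has one end in an even mode and one in an odd mode, where time runs in opposite directions. Its two signs cancel exactly when its arrangements put the labels of $x$ and $y$ in the same slot order. This always happens when the labels lie in different segments. By (S), at most one cable fails to cancel. Thus $4a^2=16$ if the pair is counted by some $\Delta_e$, and $4a^2=0$ otherwise. ∎

*Proof of Theorem 1.* Let $\Phi^*$ be the maximum of $\Phi$ over all choices of patterns. For $\Pi_0$ we can use equal arrangements at both ends of every cable. Lemmas 6 and 7 then give $\operatorname{div}_r(\Pi_0)=\Phi^*$.

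By the same lemmas, $\operatorname{div}_r(\Pi_\varphi)=\Phi^*$ if and only if there are arrangements, equal at both ends of every cable, that satisfy (C5) in every mode. By Lemma 5, such arrangements give messages that agree along all token paths, and hence a satisfying assignment. Conversely, Lemma 3 turns every satisfying assignment into such arrangements. The size bound is (3), and every step takes polynomial time. ∎

## 4 Lower Bounds for Diverse Kemeny Rank Aggregation

We begin with the number of candidates.

**Corollary 1.** Under ETH, there is a constant $c>0$ such that, for every fixed $r\ge2$, $r$-Diverse Kemeny has no $\mathcal O^*(m^{crm})$ algorithm. Unconditionally, an $\mathcal O^*(2^{\mathcal O(m)})$ algorithm for any fixed $r\ge2$ would solve 3-SAT with $N$ clauses in time $2^{\mathcal O(N/\log N)}$.

*Proof.* Compute both values in Theorem 1 by binary search and compare them. For large $N$ we have $rm\log m\le CN$, so we may take $c=\gamma/C$. The second claim follows from $m=\mathcal O(N/\log N)$. ∎

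**Corollary 2.** Under ETH, there is a constant $c>0$ such that, for every fixed $r\ge2$, $r$-Diverse Kemeny has no algorithm with either of these running times:

1. $\mathcal O^*(k^{crk})$, where $k$ is the unanimity width or the maximum range;
2. $\mathcal O^*(k^{cr\sqrt k})$, where $k$ is the consensus distance or the average Kendall-Tau distance between votes.

*Proof.* The first two parameters are at most $m$, and the last two are at most $m^2$. Apply Corollary 1 and halve its constant. ∎

Arrighi et al. [2] give time $\mathcal O^*((w!)^{\mathcal O(r)})$ for unanimity width $w$. Moreover, $w=\mathcal O(k)$ for maximum range $k$ [11], and $w=\mathcal O(\sqrt k)$ for consensus distance $k$ [2]. So our bounds for these three parameters and for $m$ are tight up to a constant factor in the exponent.

We now turn to an unconditional bound. A *$(\max,+)$ circuit* has variables and real constants as inputs, and binary gates computing maxima and sums. Such circuits model dynamic programs whose operations do not depend on the input weights [14]. With a variable $y_{uv}$ for each ordered pair of candidates, define
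$$F_{m,r}(y)=\max_{\pi_1,\dots,\pi_r}\Big(\sum_{i=1}^r\ \sum_{u\text{ before }v\text{ in }\pi_i}y_{uv}+\operatorname{Div}(\pi_1,\dots,\pi_r)\Big),$$
where the maximum is over all tuples of rankings. For a profile, set
$$y^*_{uv}=1+(rm)^2\cdot\#\{\text{votes with }u\text{ before }v\}.$$
Since $\operatorname{Div}<(rm)^2$, the maximizers at $y^*$ are exactly the most diverse tuples of Kemeny rankings. The dynamic program over subsets computes $F_{m,1}$ with $\mathcal O(m^22^m)$ gates.

We use one published result. A *DNNF* is an AND/OR circuit over literals in which the inputs of each AND gate involve disjoint sets of variables. For every large even $k$, there is a cubic graph on $k$ vertices for which every DNNF computing $\bigwedge_{\text{edges }uv}(\xi_u\vee\xi_v)$ has size $2^{\Omega(k)}$. Any family of cubic expanders has this property [6]; see also [1].

**Theorem 2.** There is a constant $c>0$ such that, for every fixed $r\ge2$ and all sufficiently large $m$, every $(\max,+)$ circuit computing $F_{m,r}$ on all nonnegative real inputs has at least $m^{crm}$ gates.

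*Proof.* Apply the construction of Section 3 to the formula $\varphi$ of such a graph. Each variable already occurs three times. By (3), we can take $k=\Theta(rm\log m)$ and use at most $m$ candidates. Append any remaining candidates in a fixed order at the end of all votes. They stay there in every Kemeny ranking.

For a tuple, let $\nu_{uv}$ count its rankings with $u$ before $v$. Let $\mathcal T$ be the set of vectors $\nu$ of the tuples that are optimal at $y^*$. Since $\varphi$ is satisfiable, the proof of Theorem 1 shows that these tuples encode exactly its set $\mathcal S\subseteq\{0,1\}^k$ of satisfying assignments.

This decoding is linear in $\nu$. If $z,z'$ are consecutive separators, then $\nu_{zu}-\nu_{z'u}$ counts the rankings that put $u$ in their gap. So it indicates whether a given item occupies a given phase. The value of a variable is a sum of such indicators at the source of its first link. Hence there is a linear map $\Lambda$ with integer coefficients and $\Lambda(\mathcal T)=\mathcal S$.

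Expand the function at each gate $g$ as a maximum of affine functions. Let $P_g$ be the set of gradients of those attaining the maximum at $y^*$. These are integer vectors. At a sum gate, $P_g$ is the sumset of the children's sets. At a maximum gate, it is the union of the sets of the children attaining the maximum.

The output agrees with $F_{m,r}$ near $y^*$. Comparing directional derivatives gives $\operatorname{conv}P_{\rm out}=\operatorname{conv}\mathcal T$. Thus $\Lambda(P_{\rm out})$ is a set of integer points with the same convex hull as $\mathcal S$, and so equals $\mathcal S$.

Delete the wires from children that do not attain their gate's maximum. Keep only the gates still connected to the output. For every such gate, some translate of $\Lambda(P_g)$ lies in $\{0,1\}^k$. Let $V_g$ be the set of coordinates that vary on $\Lambda(P_g)$. Restrict to these coordinates and subtract the minimum in each. The resulting vectors are the satisfying assignments of a Boolean function $\psi_g$ on $V_g$.

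We build a DNNF for $\psi_g$ by induction.

- At an input, $\psi_g$ is the constant true.
- At a sum gate, the children have disjoint sets of varying coordinates, since otherwise a coordinate would take three values. So $\psi_g$ is the conjunction of their functions.
- At a maximum gate, conjoin the function of each remaining child $g'$ with the literals giving its fixed values on $V_g\setminus V_{g'}$. Then take the disjunction.

At the output, add literals for any coordinates that are constant on $\mathcal S$. A circuit with $G$ gates thus yields a DNNF for $\varphi$ of size $\mathcal O(kG)$. Therefore $G\ge2^{\Omega(k)}=m^{\Omega(rm)}$. ∎

## 5 An Approximation Algorithm

Our last result shows that a fixed loss in diversity restores single-exponential time. The rankings themselves remain exactly optimal.

**Theorem 3.** For $0<\varepsilon\le1/2$, one can find $r$ Kemeny rankings, with repetition allowed, of diversity at least $(1-\varepsilon)\operatorname{div}_r(\Pi)$ in time $\mathcal O^*((1/\varepsilon)^{\mathcal O(rm)})$.

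*Proof.* First compute the optimal score of every subset of candidates. A ranking is a Kemeny ranking exactly when, at every step, the cost of appending the next candidate equals the increase in this optimum. That condition depends only on the prefix set and the next candidate.

We build all $r$ rankings one position at a time and remember older positions less precisely, as in exponential histograms [10]. Put $K=\lceil2/\varepsilon\rceil$. After $\tau$ positions, call a dyadic interval $I\subseteq\{1,\dots,\tau\}$ *eligible* if $|I|=1$ or $\max I\le\tau-K|I|$. The maximal eligible intervals are the *buckets*. Existing buckets only merge as $\tau$ grows.

The parent of a bucket of size $\ell$ is not eligible, so the bucket ends after position $\tau-(2K+1)\ell$. Hence there are at most $2K+1$ buckets of each size.

For each ranking, the state records the set of candidates in each bucket and the set not yet placed. The number of possibilities for one ranking is at most $\prod(m/\ell)^\ell$, over the sizes $\ell$ of these parts. In the logarithm of this product, buckets of size at least $m/K$ contribute at most $m\log K$. The unplaced part contributes $\mathcal O(m)$. Smaller buckets contribute at most
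$$(2K+1)\sum_{2^i<m/K}2^i\log(m/2^i)=\mathcal O(m\log K).$$
So there are $K^{\mathcal O(rm)}$ states and transitions.

Consider two of the rankings, $\pi$ and $\sigma$. Examine a pair of candidates at the first step when both rankings have placed at least one of its members. Award one point if the pair lies in different parts in both rankings, in opposite orders. This reward depends only on the transition, and its total is at most $d_{\rm KT}(\pi,\sigma)$.

Suppose a pair with $\pi(x)<\pi(y)$ and $\sigma(y)<\sigma(x)$ earns no point. By symmetry, assume it is examined at step $\tau=\sigma(y)\ge\pi(x)$. Then $x$ and $y$ lie in one bucket $I$ of $\pi$, and $\sigma(x)-\pi(x)>K|I|$. Charge the pair to $x$.

The buckets containing a given position are nested. So each candidate $x$ is charged at most $|\pi(x)-\sigma(x)|/K$ times. The Diaconis–Graham inequality [12] states that $\sum_x|\pi(x)-\sigma(x)|\le2d_{\rm KT}(\pi,\sigma)$. Hence at most an $\varepsilon$ fraction of the disagreements is missed. A path of maximum total reward gives the required tuple. ∎

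Taking $\varepsilon=(rm)^{-2}$ gives an exact algorithm. By Corollary 1, under ETH the constant in the exponent of Theorem 3 cannot be made arbitrarily small.

## 6 Concluding Remarks and Future Work

Distinct Kemeny rankings can share one table of size $2^m$. Exactly diverse ones cost $(m!)^{\Theta(r)}$ for every fixed $r\ge2$, under ETH for general algorithms and unconditionally for $(\max,+)$ circuits.

Three questions remain. First, our profiles use many votes and many ties, and we do not know whether the bound survives for a fixed number of votes or without ties. Second, we treat the sum of distances. The minimum distance is the same objective when $r=2$, but our reduction does not establish the factor $r$ in the exponent for it. Third, we do not know whether finding two farthest linear extensions of an $m$-element partial order requires time $(m!)^{\Omega(1)}$.
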